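# Limits of the quantile LASSO for changepoints in high-frequency panel data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile fused LASSO estimates a time-dependent option price function from $n$ strikes observed on a fixed number $T$ of dates. We determine what it can achieve when the sampling grid is refined. The errors are independent stationary diffusions observed $T\to\infty$ times on a fixed interval, $n$ is at least a power of $T$, and the true price function satisfies the shape constraints strictly. The smallest change detectable from the data has order $\sqrt{\log T/(nT)}$. The smallest change detectable from the whole LASSO path and its residual signs is larger by a factor of exact order $\min(n,T)^{1/4}$. Least squares has no such loss for normal or even Cauchy errors. For $n\gg T\log^5T$ and a price function that is constant in time, we also find the number of false changepoints up to a factor $\sqrt{\log T}$. As the tuning parameter $\lambda$ grows, this number decreases like $\lambda^{-3/5}$ from $T$ to $T^{1/4}$ and then drops to zero.

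## 1. Introduction

Fused penalties are a standard way to estimate a regression model and its changepoints in one step [2, 3]. Maciak [1] combines such a penalty with the quantile check function and with no-arbitrage constraints to estimate option prices from panel data. The theory in [1] allows dependence over time but keeps the number of dates $T$ fixed. The method is recommended there as a robust alternative to least squares, and an extension to high-frequency quotes is suggested. We show how far this extension can go when the pricing errors are stationary diffusions and the constraints are not binding.

The main result is a lower bound for everything that can be computed from the fits. Suppose $n$ is at least a power of $T$, and a user is given the solutions for all tuning parameters together with the signs of all residuals. To detect a change, this user needs it to be of order $\min(n,T)^{1/4}$ times larger than the raw quotes would require, and this order is attained. The same argument helps to count the false changepoints of a constant price function, up to a logarithmic factor, when $n\gg T\log^5T$.

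On the theoretical side, the scalar quantile fused LASSO has pointwise error bounds under independent errors [4] and an exact pointwise description [5]. Fused penalties are known to fail on staircases [6], and limiting pattern probabilities are available in fixed dimension [7]. These results do not bound the information in the solution path. The closest work is in probability. Harris [8] and Swanson [9] show that a tagged particle, or the median, among many Brownian motions fluctuates with Hurst index $1/4$. Sinai [10] (for $H=1/2$) and Molchan [11] show that the regular points of the Burgers equation with fractional Brownian data have dimension $H$; these are the points of increase of an isotonic fit. Together these results suggest our exponents, and we borrow from [11] the idea of counting jumps through their total size. However, weak convergence does not control arbitrary functions of the fits or their number of jumps. We use instead a coupling under which, with high probability, the models with and without a change produce exactly the same fits.

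On the practical side, the check function registers only the quotes that lie close to the fitted curve. With persistent errors, these are the same few quotes from one date to the next, and the precise information in the increments of the others is lost.

Section 2 introduces the model. Section 3 gives the smallest detectable change, and Section 4 the number of false changepoints. Section 5 contains two applications. The main proofs are in the appendices.

## 2. Quantile fused LASSO for densely observed panels

Consider the panel model of [1],
$$Y_{ti}=x_i^\top\beta_t^*+\varepsilon_{ti},\qquad t=1,\dots,T,\quad i=1,\dots,n,$$
where $x_i\in\mathbb R^p$ is a functional basis evaluated at the $i$-th strike. Let $\rho_\tau(y)=y(\tau-1\{y<0\})$, let $\|\cdot\|$ be the Euclidean norm, and put
$$\ell_t(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(Y_{ti}-x_i^\top\beta),\qquad \Delta\beta_t=\beta_t-\beta_{t-1},\qquad \mathrm{TV}(\beta)=\sum_{t=2}^T\|\Delta\beta_t\|.$$
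The estimator $\hat\beta$ solves
$$\min_{\beta_1,\dots,\beta_T\in\mathcal K}\ \sum_{t=1}^T\ell_t(\beta_t)+\lambda\,\mathrm{TV}(\beta).\tag{1}$$
Here $\mathcal K$ is a closed convex set, for instance the cone of coefficients of non-increasing convex price functions. The estimated changepoints are the dates with $\Delta\hat\beta_t\ne0$. We do not assume that the minimizer is unique.

**Lemma 1.** *Let $\mathcal K=\mathbb R^p$ and let $\hat\beta$ solve (1). There are subgradients $g_t\in\partial\ell_t(\hat\beta_t)$ and vectors $z_t$ with $\|z_t\|\le1$, $z_1=z_{T+1}=0$, and $z_t=\Delta\hat\beta_t/\|\Delta\hat\beta_t\|$ at every changepoint, such that*
$$g_t=\lambda(z_{t+1}-z_t).\tag{2}$$
*For every sequence $\beta$,*
$$\sum_tg_t^\top(\hat\beta_t-\beta_t)\le\lambda\{\mathrm{TV}(\beta)-\mathrm{TV}(\hat\beta)\}.\tag{3}$$
*The same $g_t$ are subgradients of $\ell_t$ at every other minimizer.*

Indeed, (2) is the subdifferential sum rule, and (3) says that $-g$ is a subgradient of the penalty. At a second minimizer, the subgradient inequalities for the loss and the penalty must both be equalities, which gives the last claim.

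**Assumptions:**

- **(B1)** $\varepsilon_{ti}=\varepsilon_i(t/T)$, where the $\varepsilon_i$ are independent stationary solutions of
$$d\varepsilon_i(u)=\mu(\varepsilon_i(u))\,du+\sqrt2\,dB_i(u),\qquad\mu=(\log f)',$$
and the $B_i$ are Brownian motions. The marginal density $f$ is fixed and positive, $\int_{-\infty}^0f=\tau$, and $\log f$ has a bounded continuous second derivative.
- **(B2)** The dimension $p$ is fixed and the design is deterministic, with $\|x_i\|\le1$. The eigenvalues of $n^{-1}\sum_ix_ix_i^\top$ are at least $c_0>0$. The set $\mathcal K$ contains a ball of fixed radius around a reference vector $b$.
- **(B3)** $T\to\infty$, and $n\ge T^\alpha$ for some fixed $\alpha>0$.

Assumption (B1) allows suitably centered normal, logistic, Student and Cauchy marginals. For each fixed $T$ it is a special case of the error assumption in [1]. The bound on $\|x_i\|$ is a normalization.

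We write $P_0$ for the model with $\beta_s^*\equiv b$, and $P_{t,v}$ for the model with $\beta_s^*=b+v1\{s\ge t\}$, where $2\le t\le T$. The typical size of a false jump will turn out to be close to
$$\sigma=n^{-1/2}T^{-1/4}.$$

## 3. Smallest detectable change

The *output* $\mathcal O(Y)$ of the method is the set of all triples
$$\big(\lambda,\ \hat\beta,\ (\operatorname{sgn}(Y_{ti}-x_i^\top\hat\beta_t))_{t,i}\big),$$
where $\lambda\ge0$ and $\hat\beta$ solves (1). Thresholding or filtering a fit, comparing fits across $\lambda$, and computing CUSUM statistics from residual signs are all functions of $\mathcal O(Y)$.

For a test $\phi$ with values in $\{0,1\}$ and a change size $\delta>0$, define the risk
$$P_0(\phi=1)+\sup_{t,\ \|v\|=\delta}P_{t,v}(\phi=0).$$
A sequence $\delta$ is *detectable* from a statistic if some tests based on that statistic have risk tending to zero. It is *undetectable* if all such tests have risk at least $1-o(1)$, even when $b$, $f$ and $\delta$ are known.

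**Theorem 1.** *Assume (B1)–(B3), let $\delta\to0$, and put*
$$\delta_0=\sqrt{\frac{\log T}{nT}},\qquad\delta_Q=\min(n,T)^{1/4}\,\delta_0.$$

*(a) From the data $Y$, the size $\delta$ is detectable if $\delta/\delta_0\to\infty$ and undetectable if $\delta/\delta_0\to0$.*

*(b) From the output $\mathcal O(Y)$, it is detectable if $\delta/\delta_Q\to\infty$ and undetectable if $\delta/\delta_Q\to0$.*

*(c) If $n\ge T\log T$ and $\delta/\delta_Q\to\infty$, a single fit with any $\lambda\le\sigma$ suffices for detection. Its largest jump is at the true date with probability tending to one.*

Part (a) serves as a benchmark. It is the familiar scale of tests based on the largest increment [12], with $n$ series pooled. Part (b) says that the output has the detection rate of raw data from only $n/\sqrt{\min(n,T)}$ strikes. Once $T\ge n$, it is worth only $\sqrt n$ strikes.

Part (c) covers the choice $\lambda_n=n^{-1}(\log n)^{1/2}$ given in [1]. When $n\ge T\log T$, no other tuning or processing of the output improves the rate obtained by thresholding that fit.

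The idea of the lower bound is as follows. A change moves all quotes at once. The method cannot tell this from a scenario in which each quote moves gradually, provided that the move is complete before the quote comes near the fitted curve. Most quotes have ample time, and a slow move is hard to distinguish from diffusion.

## 4. Number of false changepoints

Let $N^+_\lambda$ be the number of dates at which some minimizer of (1) changes. Let $N^-_\lambda$ be the smallest number of changepoints of any minimizer with any tuning parameter in $[0,\lambda]$. A lower bound on $N_\lambda^-$ therefore applies to every data-driven choice in this range. Put
$$N^*_\lambda=T\min\{1,(\sigma/\lambda)^{3/5}\}.$$

**Theorem 2.** *Assume (B1)–(B3) and $n/(T\log^5T)\to\infty$. Let $\lambda>0$ be a deterministic sequence. Under $P_0$ the following hold.*

*(a) If $\lambda=o(T/\sqrt n)$, then for every $\epsilon>0$ there is a constant $C$ such that, for large $T$, with probability at least $1-\epsilon$,*
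$$\frac{N^*_\lambda}{C\sqrt{\log T}}\le N_\lambda^-\le N_\lambda^+\le CN^*_\lambda\sqrt{\log T}.$$

*(b) If $\lambda\asymp T/\sqrt n$, then $N^+_\lambda=O_P(T^{1/4}\sqrt{\log T})$. Moreover, for some $c>0$, we have $N^-_\lambda\ge cT^{1/4}/\sqrt{\log T}$ with probability bounded away from zero.*

*(c) If $\lambda\sqrt n/T\to\infty$, then $N_\lambda^+=0$ with probability tending to one.*

The assumptions in [1] require $\lambda_n\to0$. If $T\ge\sqrt n$ in Theorem 2, every such sequence falls under (a), with $N_\lambda^*/T^{1/4}\to\infty$. It therefore produces at least $T^{1/4}/\sqrt{\log T}$ false changepoints with probability tending to one. The price function itself is still estimated at rate $n^{-1/2}$ under $P_0$, by Lemma 3 below.

## 5. Applications to option prices

The simulations in [1] compare the quantile method with least squares under independent normal and Cauchy errors. Consider the same two marginals under (B1). The increments $\varepsilon_{ti}-\varepsilon_{t-1,i}$ are symmetric by reversibility. In the normal case they are Gaussian with variance $O(1/T)$. In the Cauchy case $\mu$ is bounded, so they differ from Brownian increments by $O(1/T)$. In both cases they are sub-Gaussian with variance proxy $O(1/T)$.

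Under (B2) and (B3), a union bound then shows that the unpenalized least squares fits satisfy
$$\max_t\|\Delta\hat\beta_t^{LS}-\Delta\beta_t^*\|=O_P(\delta_0).$$
Thus, even for Cauchy errors, least squares detects changes that no function of the quantile LASSO output can detect. Robustness does not force this loss either, since our proof of Theorem 1(a) uses only the signs of the increments.

Next, Theorem 2(c) suggests removing false changepoints by a large penalty. This can fail for a price that decays towards maturity in steps. The following corollary quantifies the staircase effect of [6] in our setting.

**Corollary 1.** *Assume (B1), (B3) and $n/(T\log^5T)\to\infty$. Let $p=1$, $x_i=1$ and $\mathcal K=\mathbb R$. Suppose that $\beta^*$ drops at $t_1$ and at $t_2$ and is constant between them, where $t_2-t_1$ is even and at least $T/3$. There is a constant $c>0$ such that, with probability bounded away from zero, the following holds for all $\lambda>0$ simultaneously. Every minimizer that drops at both $t_1$ and $t_2$ has at least $cT^{1/4}/\sqrt{\log T}$ false changepoints between them.*

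## 6. Conclusion

For diffusion errors, the quantile fused LASSO does not extend to high-frequency data without a loss. Its detection threshold exceeds the optimal one by the order $\min(n,T)^{1/4}$, and the loss can be recovered only by returning to the quotes. This does not conflict with results for fixed $T$.

The orders in Theorem 1 are exact. Theorem 2 leaves a factor $\sqrt{\log T}$ on each side and needs $n\gg T\log^5T$. We have not treated binding shape constraints or errors with an additional serially independent component.

## Appendix A. Auxiliary results

Throughout, $T$ is large, and $c,C$ are positive constants that may change from line to line. Put
$$L=\log T,\qquad\kappa=\sqrt{L/n},\qquad w_0=\min(n,T)^{-1/2},$$
$$A=\frac{f(0)}n\sum_ix_ix_i^\top,\qquad Z_t=\frac1n\sum_ix_i(1\{\varepsilon_{ti}<0\}-\tau),\qquad Z^*=\max_t\|Z_t\|.$$
Note that $\delta_Q^2=L/(nTw_0)$ and $\delta_Q\le\sigma\sqrt L$.

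### Facts about the errors

The diffusion is reversible, so $(\varepsilon(0),\varepsilon(u))$ is exchangeable. The density $f$ is bounded, as one sees by integrating $f(y+h)\ge f(y)e^{\mu(y)h-Ch^2}$ over $h$.

Since $\mu$ is Lipschitz, $E[(\varepsilon(u)-y)^2\mid\varepsilon(0)=y]\le C(u+u^2y^2)$ for $u\le1$. Chebyshev's inequality gives
$$P(\varepsilon(0)\varepsilon(u)\le0)\le\int\min(1,Cu/y^2)f(y)\,dy+Cu^2\le C\sqrt u.\tag{4}$$

For lower bounds, compare the law of the path on $[0,u]$ with that of $\sqrt2B$ started from Lebesgue measure. By the formulas of Girsanov and Itô, the density at a path $\omega$ is
$$\sqrt{f(\omega_0)f(\omega_u)}\exp\Big\{-\int_0^u(\mu'/2+\mu^2/4)(\omega_s)\,ds\Big\}.$$
For $u\le2$ this is bounded below on paths that stay in $[-3,3]$. Brownian scaling and stationarity now give three facts.

- **(D1)** The density of $(\varepsilon_{t-1,i},\varepsilon_{ti})$ is at least $c\sqrt T$ on $\{(y,y'):|y|\le1,\ |y-y'|\le2T^{-1/2}\}$.
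- **(D2)** For $u\le1/2$, the path is negative on $[0,u/2]$ and positive on $[u,2u]$ with probability at least $c\sqrt u$.
- **(D3)** For any $u\in[0,1]$, with probability at least $c$ the path is negative at $u$ and positive at all points of $[0,1]$ further than $1/8$ from $u$.

### Linearization

The next lemma is a uniform representation of Bahadur type [13]. The constant $K$ is fixed, and large enough for the uses below.

**Lemma 2.** *Under (B1)–(B3), $E\|Z_{t+m}-Z_t\|^2\le C\sigma^2\sqrt m$ and $Z^*=O_P(n^{-1/2})$. There is an event $\Omega$, determined by the errors, with $P(\Omega^c)=O(T^{-3})$, on which*
$$Z^*\le C\kappa,\qquad\max_t\|\Delta Z_t\|\le C(\sigma\sqrt L+\kappa^2),$$
*with $C$ independent of $K$. On $\Omega$, for all $t$, $\|h\|\le K\kappa$ and $g\in\partial\ell_t(\beta_t^*+h)$,*
$$\|g-Z_t-Ah\|\le\eta:=C_K(\kappa^{3/2}+\kappa/T).\tag{5}$$

*Proof.* The second moment bound follows from (4). The two bounds on the maxima follow from the inequalities of Hoeffding and Bernstein.

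For dyadic $m$, Bernstein's inequality also bounds the expected largest increment of $Z$ over the dyadic blocks of length $m$ by
$$Cn^{-1/2}(m/T)^{1/4}\sqrt{\log(2T/m)}+CL/n.$$
Summing over $m$ gives $EZ^*\le C(n^{-1/2}+L^2/n)\le Cn^{-1/2}$.

For (5), take a $(\kappa/T)$-net of the ball $\|h\|\le K\kappa$ with at most $(3KT)^p$ points. At a net point $h_0$, the vector
$$\frac1n\sum_ix_i\big(1\{\varepsilon_{ti}<x_i^\top h_0\}-1\{\varepsilon_{ti}<0\}\big)$$
has mean $Ah_0+O(\kappa^2)$. It is an average of bounded terms with variances $O(\kappa)$. By Bernstein's inequality, it is within $C_K\kappa^{3/2}$ of its mean for all $t$ and $h_0$, outside an event of probability $O(T^{-3})$.

Passing to any subgradient at a point within $\kappa/T$ of $h_0$ affects only the strikes with $|\varepsilon_{ti}-x_i^\top h_0|\le\kappa/T$. By the same inequality, their proportion is uniformly at most $C_K(\kappa/T+\kappa^2)$. ∎

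By (B3), $\sigma\sqrt L+\eta=o(n^{-1/2}/L)$. For $w>0$, let $Y^w_{ti}$ denote $Y_{ti}$ clipped to the band $[x_i^\top b-w,\ x_i^\top b+w]$.

**Lemma 3.** *Assume (B1)–(B3) and $\max_t\|\beta_t^*-b\|\le n^{-1/2}$. Put $R=C_1(Z^*+n^{-1/2})$ for a large constant $C_1$. On $\Omega$, every minimizer for every $\lambda\ge0$ satisfies $\max_t\|\hat\beta_t-b\|\le R\le C\kappa$, and removing the constraint $\mathcal K$ does not change the minimizers. On $\Omega\cap\{R<w\}$, we have $\mathcal O(Y)=\mathcal O(Y^w)$.*

*Proof.* If $\|\beta-b\|=R$ and $g\in\partial\ell_t(\beta)$, then (5) gives
$$g^\top(\beta-b)\ge cR^2-R(Z^*+Cn^{-1/2}+\eta)>0.\tag{6}$$
So $\ell_t$ strictly increases along each ray from $b$ beyond radius $R$. Projection onto the ball of radius $R$ does not increase $\mathrm{TV}$, and hence it strictly improves any sequence that leaves the ball. The ball lies in $\mathcal K$, which proves the first claims.

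On $\|\beta-b\|\le w$, clipping changes $\ell_t$ by a constant. Thus (6) holds for $Y^w$ too, and the minimizers for $Y$ and $Y^w$ agree. The residual signs agree because $R<w$. ∎

### The coupling

**Lemma 4.** *Assume (B1)–(B3). Let $w_0\le w\le1$, $\max_s\|\beta_s^*-b\|\le w$ and $0<\|v\|\le w$. Let $P$ be the model with coefficients $\beta_s^*$, and $P_t'$ the model with coefficients $\beta_s^*+v1\{s\ge t\}$. Under $P$ there are an event $G_t$ with $P(G_t^c)=O(T^{-3})$ and an adapted $\mathbb R^n$-valued process $\gamma^t$ with*
$$\int_0^1\|\gamma^t\|^2du\le\mathcal E:=C_2nwT\|v\|^2$$
*such that, for every Borel set $\Gamma$,*
$$P_t'(Y^w\in\Gamma)\ge E\big[\Lambda_t1_{G_t}1\{Y^w\in\Gamma\}\big],\qquad\Lambda_t=\exp\Big(\int_0^1\gamma^t\cdot dB-\frac12\int_0^1\|\gamma^t\|^2du\Big).\tag{7}$$
*If $|s-t|\ge\sqrt T$, then $\int_0^1|\gamma^s\cdot\gamma^t|\,du\le Cn\|v\|^2$. The same statements hold for the unclipped data $Y$ with $\mathcal E=C_2nT\|v\|^2$.*

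*Proof. Step 1: gradual moves.* Put $u_0=(t-1)/T$ and $d_i(u)=|\varepsilon_i(u)|-3w$. Define a continuous process $q_i$ that is zero until $u_0$, increases until it reaches one, and then stays there. Its speed is
$$\dot q_i(u)=\begin{cases}T,&\text{if }d_i(u_0)\le T^{-1/2},\\ d_i(u)^{-2}+\sqrt T,&\text{if }d_i(u_0)>T^{-1/2}.\end{cases}$$

Consider the second case and drop the index $i$. While $d>0$, the process $d$ has diffusion coefficient $\sqrt2$ and drift at most $C(1+d)$ in absolute value. For any $\nu>0$, Itô's formula bounds the drift of $d^{-\nu}$ by
$$C_\nu d^{-\nu}(d^{-2}+1)\le C_\nu d^{-\nu}\dot q.$$
Thus $e^{-C_\nu q}d^{-\nu}$ is a nonnegative local supermartingale until $q=1$ or $d=0$. Let $d_{\min}$ be the infimum of $d$ up to that time. Stopping at the level $\theta d(u_0)$ gives
$$P\big(d_{\min}\le\theta d(u_0)\mid\varepsilon(u_0)\big)\le e^{C_\nu}\theta^\nu,\qquad0<\theta<1.\tag{8}$$
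In particular, $d$ almost surely stays positive until $q$ reaches one. In both cases $q$ reaches one by time $u_0+T^{-1/2}$.

*Step 2: their cost.* Let $e_i=\int\dot q_i^2\,du$. In the first case $e_i=T$, and this case has probability at most $Cw$. In the second case $e_i\le\sup\dot q_i\le d_{\min}^{-2}+\sqrt T$. For an integer $k\ge1$, use (8) with $\nu>2k$ to get
$$Ee_i^k\le CwT^k+C_k\int_{T^{-1/2}}^\infty y^{-2k}dy+C_kT^{k/2}\le C_kwT^k.$$
Rosenthal's inequality, applied to the independent variables $e_i/T$, shows that
$$G_t=\Big\{\sum_ie_i\le CnwT\Big\}$$
fails with probability at most $C_k(nw)^{-k}$. Since $nw\ge\sqrt n\ge T^{\alpha/2}$, this is $O(T^{-3})$ for large $k$.

*Step 3: change of measure.* Put $a_i=x_i^\top v$, $\tilde\varepsilon_i=\varepsilon_i-a_iq_i$, and
$$\sqrt2\,\gamma_i=a_i\dot q_i+\mu(\tilde\varepsilon_i)-\mu(\varepsilon_i).$$
Then
$$d\tilde\varepsilon_i=\mu(\tilde\varepsilon_i)\,du+\sqrt2\,(dB_i-\gamma_i\,du),\qquad|\gamma_i|\le C\|v\|(\dot q_i+1).$$
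For large $C_2$, we have $\int_0^1\|\gamma\|^2du<\mathcal E$ on $G_t$. Let $\gamma^t$ equal $\gamma$ until the running integral of $\|\gamma\|^2$ reaches $\mathcal E$, and zero afterwards.

By Girsanov's theorem, $B-\int\gamma^tdu$ is a Brownian motion under $\Lambda_tP$, and the initial values keep their law. Let $\varepsilon'$ solve the equation in (B1), driven by this Brownian motion from the same initial values. Under $\Lambda_tP$, the array
$$Y'_{si}=x_i^\top\beta_s^*+a_i1\{s\ge t\}+\varepsilon_i'(s/T)$$
has law $P_t'$. On $G_t$, pathwise uniqueness gives $\varepsilon'=\tilde\varepsilon$, and hence
$$Y'_{si}-Y_{si}=a_i\big(1\{s\ge t\}-q_i(s/T)\big).$$
This difference vanishes unless $|\varepsilon_{si}|>3w$. In that case $|Y_{si}-x_i^\top b|>2w$ and the difference is at most $w$, so both quotes are clipped to the same value. Thus $(Y')^w=Y^w$ on $G_t$, which proves (7).

If $|s-t|\ge\sqrt T$, the speeds $\dot q_i$ for the two dates are nonzero on disjoint time intervals, and each integrates to at most one. This gives the bound on $\gamma^s\cdot\gamma^t$. For unclipped data, use the speed $T$ for every strike, so that $Y'=Y$. ∎

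## Appendix B. Proof of Theorem 1

### Lower bounds

We apply the second moment method [14] to (7). Let $\delta=o(\delta_Q)$ and fix $v$ with $\|v\|=\delta$. Take $w=Mw_0\le1$, where $M\to\infty$ so slowly that $M\delta^2=o(\delta_Q^2)$. Then $\mathcal E=o(L)$ and $n\delta^2\le L/\sqrt T\to0$.

Choose a set $\mathcal T$ of at least $\sqrt T/2$ dates that are at least $\sqrt T$ apart. Apply Lemma 4 with $P=P_0$, and let $\bar\Lambda$ be the average of $\Lambda_t$ over $\mathcal T$. The product $\Lambda_s\Lambda_t$ is a stochastic exponential of mean one, multiplied by $\exp(\int\gamma^s\cdot\gamma^tdu)$. Hence
$$E(\bar\Lambda-1)^2\le\frac{e^{\mathcal E}}{|\mathcal T|}+e^{Cn\delta^2}-1\to0.$$
All the events $G_t$ hold together with probability tending to one. So (7) gives, uniformly in $\Gamma$,
$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}P_{t,v}(Y^w\in\Gamma)\ge P_0(Y^w\in\Gamma)-o(1).$$

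The event $\Omega\cap\{R<w\}$ depends only on the errors and has probability tending to one. On it, Lemma 3 gives $\phi(Y)=\phi(Y^w)$ for any test $\phi$ based on the output, in each of these models. Taking $\Gamma=\{\phi=0\}$ proves the lower bound in (b). The unclipped version of Lemma 4 proves the lower bound in (a) in the same way.

### A single fit

Let $\lambda\le\sigma$, work on $\Omega$, and first omit the constraint. By (2), $\|g_t\|\le2\sigma\le2\kappa$. By (5), every subgradient on the sphere $\|\beta-\beta_t^*\|=K\kappa$ has radial component larger than $2\kappa$ when $K$ is large. Monotonicity of subgradients therefore gives $\|\hat\beta_t-\beta_t^*\|\le K\kappa$. As $\delta\to0$, these minimizers lie in $\mathcal K$ and coincide with the constrained ones.

Now (5) yields
$$\max_t\|\Delta\hat\beta_t-\Delta\beta_t^*\|\le C(\sigma\sqrt L+\eta).\tag{9}$$
If $\delta/(\sigma\sqrt L+\eta)\to\infty$, comparing the largest jump with $\delta/2$ detects and dates the change. For $n\ge TL$ we have $\eta\le C\sigma\sqrt L=C\delta_Q$, which proves (c). The same test proves the upper bound in (b) when $\delta\ge n^{-1/2}/L$.

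### Crossing statistics

For a closed interval $I$, define
$$\psi_I(y,y')=\operatorname{sgn}(y'-y)\,1\{\text{some point of }I\text{ lies strictly between }y\text{ and }y'\}.$$
Given intervals $I_{si}$, put
$$S_s=\frac1n\sum_ix_i\,\psi_{I_{si}}(Y_{s-1,i},Y_{si}).$$
Suppose first that the intervals are deterministic, nonempty, and within $1/2$ of $x_i^\top b$. The function $\psi_I$ is antisymmetric, so exchangeability gives $ES_s=0$ at every date without a change.

At the true date $t$, the $i$-th crossing term has mean $E[\psi_I(y,y'+a_i)-\psi_I(y,y')]$, where $I=I_{ti}$, $a_i=x_i^\top v$, and $(y,y')$ is the pair of quotes without the change. Suppose $a_i>0$ and put $a'=\min(a_i,T^{-1/2})$. The difference is nonnegative because $\psi_I$ is nondecreasing in $y'$. It is at least one in each of two disjoint cases:

- $y$ is interior to $I$, and $y-a'<y'<y$;
- $\min I-T^{-1/2}<y<\min I$, and $\min I-a'<y'<\min I$.

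By (D1), these cases have total probability at least $c\sqrt T\,a'(|I|+T^{-1/2})$. Negative $a_i$ are treated symmetrically. Since $\min(1,|a_i|\sqrt T)\ge(|a_i|/\delta)\min(1,\delta\sqrt T)$, taking the inner product with $v/\delta$ gives
$$\|ES_t\|\ge c\min(1,\delta\sqrt T)\,V,\qquad V=\frac1{n\delta^2}\sum_ia_i^2\big(|I_{ti}|+T^{-1/2}\big).\tag{10}$$

For (a), take $I_{si}=\mathbb R$. The first of the two cases gives $\|ES_t\|\ge c\min(1,\delta\sqrt T)$, which is of larger order than $\kappa$ if $\delta/\delta_0\to\infty$. Hoeffding's inequality gives $\max_s\|S_s-ES_s\|=O_P(\kappa)$. Thresholding $\max_s\|S_s\|$ completes the proof of (a).

### Crossings visible in the output

It remains to prove the upper bound in (b) when $\delta<n^{-1/2}/L$. Lemma 3 applies in this range, and we work on $\Omega$.

Let $\tilde\beta$ be the minimizer of least norm at $\lambda=0$. At $\lambda=2T$ all minimizers are constant, by (2) and $\|g_s\|\le1$. Let $\bar\beta$ be the value of the one of least norm. With $\bar Z=T^{-1}\sum_sZ_s$, equations (2) and (5) give
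$$\tilde\beta_s-\bar\beta=-A^{-1}(Z_s-\bar Z)+o(n^{-1/2}).\tag{11}$$
Let $I_{si}$ be the intersection of the two closed intervals that join $x_i^\top\bar\beta$ to $x_i^\top\tilde\beta_{s-1}$ and to $x_i^\top\tilde\beta_s$.

With this choice, $S_s$ can be computed from the output. To see this, note that the set of minimizers is nonempty, compact, convex and upper semicontinuous in $\lambda$. Its union over $\lambda\in[0,2T]$ is therefore connected. So every point of $I_{si}$ occurs as a fitted value at strike $i$, both for date $s-1$ and for date $s$. The residual signs tell on which side of that point each of the two quotes lies.

We next show that $w_0/V=O_P(1)$. Clearly $V\ge c_0T^{-1/2}$. By (9) and (11),
$$|I_{ti}|\ge|x_i^\top A^{-1}(Z_t-\bar Z)|-o(n^{-1/2}).$$
A proportion at least $c_0/2$ of the strikes have $a_i^2\ge c_0\delta^2/2$, and these have $\|x_i\|^2\ge c_0/2$. For each of them, (D3) shows that $x_i^\top A^{-1}(Z_t-\bar Z)$ has variance at least $c/n$. By the Berry–Esseen theorem, $P(|I_{ti}|<\theta n^{-1/2})\le C\theta+o(1)$. By Markov's inequality, at least half of these strikes have $|I_{ti}|\ge\theta n^{-1/2}$ with probability at least $1-C\theta-o(1)$. In that event $V\ge c\theta n^{-1/2}$, which proves the claim.

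Finally, we account for the dependence of the intervals on the data. Put $Q=\min(\sqrt{nw_0/L},\ \delta/\delta_Q)$, which tends to infinity. Choose $M\to\infty$ with $M^2=o(Q)$ and $w:=Mw_0\to0$. With probability tending to one, the three vectors that define $I_{si}$ lie within $\min(w,C\kappa)$ of $b$.

Freeze these vectors at points of a $(\kappa/T)$-net of that ball. There are at most $T^C$ such triples. By (4), each crossing term is nonzero with probability at most $Cw$. Bernstein's inequality gives $\|S_s-ES_s\|\le C\kappa\sqrt w$ for all dates and triples, with probability tending to one.

Moving the vectors by $\kappa/T$ affects only strikes with a quote within $\kappa/T$ of an endpoint. As in Lemma 2, their observed and expected proportions are at most $C(\kappa/T+\kappa^2)\le C\kappa\sqrt w$. The deviation bound thus holds for all triples in the ball, with means computed for frozen vectors.

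Consequently, with probability tending to one, $\max_s\|S_s\|\le C\sqrt M\kappa\sqrt{w_0}$ under $P_0$. Under $P_{t,v}$, the bounds (10) and $V\ge w_0/M$ give
$$\|S_t\|\ge(cQ/M-C\sqrt M)\,\kappa\sqrt{w_0}$$
with probability tending to one, uniformly in $t$ and $v$. The test that rejects when $\max_s\|S_s\|>M\kappa\sqrt{w_0}$ therefore has risk tending to zero. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

The extra assumption gives $\eta=o(\sigma/\sqrt L)$, and $R<w_0=T^{-1/2}$ on $\Omega$. By Lemma 3 we may take $\mathcal K=\mathbb R^p$. Under $P_0$, on $\Omega$, every minimizer satisfies
$$\|g_s-Z_s-A(\hat\beta_s-b)\|\le\eta\qquad\text{for all }s.\tag{12}$$

**Step 1: no jump is large.** At a changepoint $t$, equation (2) gives
$$z_t^\top(g_t-g_{t-1})=\lambda(z_t^\top z_{t+1}+z_t^\top z_{t-1}-2)\le0.$$
With (12), this implies
$$\|\Delta\hat\beta_t\|\le C(\|\Delta Z_t\|+\eta)\le C\sigma\sqrt L.\tag{13}$$
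A related bound for the quadratic loss is in [15].

**Step 2: lower bounds.** Take two adjacent blocks of $m$ dates. Let $D$ be the average of $Z_s$ over the first block minus its average over the second. By (2), the sum of $g_s$ over any block has norm at most $2\lambda$. Averaging (12), we obtain, for every tuning parameter in $[0,\lambda]$,
$$f(0)\,\mathrm{TV}(\hat\beta\text{ on the two blocks})\ge\|D\|-4\lambda/m-2\eta.\tag{14}$$
The first coordinate of $D$ is a centered sum of independent terms bounded by $1/n$. By (D2), its standard deviation is at least $c\sigma m^{1/4}$. Its Berry–Esseen error is therefore $O(1/(n\sigma))=o(1)$.

For (a), fix $\theta\in(0,1)$ and put $m=\lceil(16\lambda/(\theta\sigma))^{4/5}\rceil$, which is $o(T)$. There are at least $T/(4m)$ disjoint pairs of blocks. Each has $\|D\|\le\theta\sigma m^{1/4}$ with probability at most $C\theta+o(1)$. By Markov's inequality, at least half of the pairs exceed this level with probability at least $1-C\theta-o(1)$. In that event (14) gives
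$$\mathrm{TV}(\hat\beta)\ge c\theta\sigma Tm^{-3/4}\ge c_\theta\sigma N_\lambda^*.$$
Dividing by the bound (13) proves the lower bound in (a).

For (b), take $m=\lfloor T/2\rfloor$. The right side of (14) exceeds $n^{-1/2}$ with probability bounded away from zero, and (13) again gives the lower bound.

**Step 3: upper bound on the total variation.** Since $N_\lambda^+\le T$, we may assume $\lambda\ge\sigma$. Split the dates into blocks of length $m=\lceil(\lambda/\sigma)^{4/5}\rceil$, the last one possibly shorter. Let $[s]$ be the first date in the block of $s$, and put $\beta_s^\circ=b-A^{-1}Z_{[s]}$. By (12) and completion of the square,
$$g_s^\top(\hat\beta_s-\beta_s^\circ)\ge-C(\|Z_s-Z_{[s]}\|^2+\eta^2).$$
So (3) gives, on $\Omega$,
$$\mathrm{TV}(\hat\beta)\le U:=\mathrm{TV}(\beta^\circ)+\frac C\lambda\sum_s(\|Z_s-Z_{[s]}\|^2+\eta^2).$$
By Lemma 2,
$$EU\le CT\sigma m^{-3/4}+CT\sigma^2\sqrt m/\lambda\le C\sigma N^*_\lambda.\tag{15}$$

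**Step 4: small jumps do not dominate.** Let $J_t$ be the maximum of $\|\Delta\hat\beta_t\|$ over all minimizers. It is upper semicontinuous in the data, hence measurable. Put $r=c_1\sigma/\sqrt L$ for a small constant $c_1$. We claim that
$$P_0(J_t>0)\le2^{p+2}P_0(J_t\ge r)+O(T^{-3}).\tag{16}$$

First fix the errors and vary the true jump $v$ at date $t$. Minimizing (1) over everything except the fitted jump $y=\Delta\beta_t$ leaves the criterion
$$\Phi(y-v)+\lambda\|y\|,$$
where $\Phi$ is finite, convex and does not depend on $v$. A nonzero $y$ with direction $z=y/\|y\|$ is optimal exactly when $-\lambda z\in\partial\Phi(y-v)$. In that case $y+rz$ is optimal for $v+rz$.

Take two such triples $(v,y,z)$ and $(v',y',z')$. Monotonicity of the two subdifferentials gives
$$(z-z')^\top(v-v')\ge(z-z')^\top(y-y')\ge0.$$
So the map $v\mapsto v+rz$ does not decrease distances. Its inverse is 1-Lipschitz and cannot increase Lebesgue measure. It follows that
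$$\operatorname{Leb}\{\|v\|\le r:J_t>0\}\le\operatorname{Leb}\{\|v\|\le2r:J_t\ge r\}.$$
Taking expectations over the errors, we get
$$\int_{\|v\|\le r}P_{t,v}(J_t>0)\,dv\le\int_{\|v\|\le2r}P_{t,v}(J_t\ge r)\,dv.\tag{17}$$

Next apply Lemma 4 with $w=w_0$ and $\|v\|\le2r$. Then $\mathcal E\le4C_2c_1^2/L$. For small $c_1$, the exponential martingale inequality gives
$$P(\Lambda_t<1/2)\le e^{-1/(8\mathcal E)}\le T^{-3}.$$
On $\Omega$, clipping does not change $J_t$. So (7) gives, for every Borel set $\Gamma\subset\mathbb R$,
$$P_0(J_t\in\Gamma)\le2P_{t,v}(J_t\in\Gamma)+O(T^{-3}).$$
Starting from $P_{t,v}$ and shifting by $-v$ gives the same inequality with the two laws exchanged. Insert these two inequalities into (17). The volumes of the two balls have ratio $2^p$, which proves (16).

**Step 5: upper bounds.** By Lemma 1 and (12), on $\Omega$ any two minimizers differ by at most $C\eta=o(r)$ at each date. If $J_t\ge r$, every minimizer therefore jumps by at least $r/2$ at $t$. There are at most $2U/r$ such dates. Summing (16) over $t$ and using (15),
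$$EN_\lambda^+\le C\,EU/r+O(T^{-2})\le CN_\lambda^*\sqrt L+O(T^{-2}).$$
Markov's inequality gives the upper bounds in (a) and (b).

For (c), apply (3) with $\beta\equiv b$. Together with (12), this gives
$$\sum_s\|\hat\beta_s-b\|^2\le C\sum_s(\|Z_s\|^2+\eta^2)=O_P(T/n).$$
Hence $\sum_s\|g_s\|=O_P(T/\sqrt n)$. By (2), a changepoint at $t$ requires $\lambda=\|\sum_{s<t}g_s\|$, which proves (c). ∎

**Proof of Corollary 1.** Let $b$ be the true value on the phase $t_1\le s<t_2$, and work on $\Omega$. A minimizer with both drops has $z_{t_1}=z_{t_2}=-1$.

Suppose that $[s,s']$ is a maximal run of dates in the phase on which $\hat\beta>b+R$. Then $z_{s'+1}=-1$, so (2) makes the sum of the subgradients over the run nonpositive. By (6), each of them is positive, a contradiction. A maximal run below $b-R$ has $z_s=-1$ and is excluded in the same way. Therefore (12) and (13) hold inside the phase.

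By (2), the subgradients have a nonnegative sum over the first half of the phase and a nonpositive sum over the second. Define $D$ for these two halves as in Step 2. Then (12) gives
$$f(0)\,\mathrm{TV}(\hat\beta\text{ on the phase})\ge-D-2\eta.$$
The event $\{D\le-n^{-1/2}\}$ does not involve $\lambda$. By the normal approximation in Step 2, its probability is bounded away from zero. On this event the total variation is at least $cn^{-1/2}$, and (13) completes the proof. ∎
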